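\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\KL}{\mathrm{KL}}

\title{\LARGE\bf Sharp Oracle Complexity for Nonconvex Lipschitz Optimization over Sets of Bounded Gaussian Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mintz and Aswani used Sudakov's minoration to give a polynomial time approximation scheme (PTAS) for Lipschitz programs with an L1-constraint. Their counting argument needs only that the feasible set has small Gaussian width, but their algorithm needs the L1-ball. This paper determines what small width alone provides when the set is known only through a nearest-point oracle. Let the objective and constraints be $\kappa$-Lipschitz in the Euclidean norm, let $w$ be a known bound on the width, let $\epsilon$ be the additive error, and put $\tau=\kappa w/\epsilon$. We first show that the randomized oracle complexity, in the worst case over all dimensions, is $\exp(\tau^2/2\pm O(\tau))$ for convex sets and $\exp(\tau^2\pm O(\tau))$ for arbitrary compact sets. We then show that the deterministic complexity for convex sets in $\R^n$ is $\exp((1/2+o(1))\tau\sqrt n)$ when $1\ll\tau\ll\sqrt n$. We conclude with a converse for individual sets: the 1-Lipschitz images of the subsets of a compact set of diameter one admit a randomized PTAS in this model if and only if the set has width $O(\sqrt{\log n})$, as the L1-ball does.
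\end{abstract}

\section{Introduction}

Many nonconvex problems have a high-dimensional feasible set that is geometrically small. Examples come from limits on switching in control, sparsity in statistics, and budgets in operations research. A standard measure of the size of $K\subset\R^n$ is its Gaussian width $w(K)=\E\sup_{x\in K}\langle\xi,x\rangle$, where $\xi$ is a standard Gaussian vector. Sudakov's minoration says that $\exp(O(w(K)^2/r^2))$ balls of radius $r$ cover $K$. Mintz and Aswani \cite{ma} combined this with an enumeration of grid points to obtain a PTAS on the L1-ball, whose width is $O(\sqrt{\log n})$.

The minoration does not say how to find a cover, and an oracle can conceal parts of $K$. This paper asks how fast
\begin{equation}\label{eq:p}
\min\{f(x)\mid g(x)\le0,\ x\in K\}
\end{equation}
can be solved to additive error $\epsilon$ when we know only that $w(K)\le w$. Here $K$ is compact and given by a nearest-point oracle, and $f$ and all $g_i$ are $\kappa$-Lipschitz in the Euclidean norm. This class of functions contains the $\ell_\infty$-Lipschitz class of \cite{ma}. We write $\tau=\kappa w/\epsilon$ and assume $\tau\ge2$.

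\subsection{Randomized Approximation}

Approximation schemes are known for the simplex and the L1-ball \cite{dk,ma}, for convex hulls of explicitly listed points \cite{als,barman}, and, in quasi-polynomial time, for fixed-degree polynomials of bounded range on the simplex, over its convex subsets \cite{bccf}. Nets of general convex bodies can be built with an overhead exponential in the dimension \cite{alsv,dadush}. For convex $K$, applying these constructions after a random projection \cite{gordon} is a natural route to time $\mathrm{poly}(n)e^{O(\tau^2)}$. That route needs convexity and does not identify the exponent.

We prove that the number of oracle steps required, in the worst case over all dimensions, is
\[
e^{\tau^2/2\pm O(\tau)}\ \text{ for convex }K,\qquad e^{\tau^2\pm O(\tau)}\ \text{ for compact }K.
\]
The algorithms do $O(n)$ arithmetic operations per oracle step. For convex $K$, a linear optimization oracle also suffices.

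Our sampler is a discrete form of Eldan's stochastic localization \cite{eldan}. As in \cite{ams}, the posterior mean is replaced by a computable estimate. Here there is no prior, and the estimate is the least squares projection, which we study through the penalized supremum used by Chatterjee \cite{chat}. Pathak and Zhivotovskiy \cite{pz} express the width as an integral of such projections, and (\ref{eq:drop}) below is a discrete version of that relation. The change of measure goes back to Talagrand's proof of the dual Sudakov inequality \cite{lt}. Sharp nonalgorithmic minorations were studied by Liu \cite{liu}, and we claim no priority for the covering inequality that our algorithm implies.

\subsection{Deterministic Approximation}

The scheme of \cite{ma} is deterministic, and we show that this feature cannot be kept. For convex $K\subset\R^n$ with projection and linear optimization oracles, the deterministic complexity is
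\[
e^{(1/2+o(1))\tau\sqrt n}\quad\text{as }\tau\to\infty,\ \tau/\sqrt n\to0 .
\]
The lower bound adapts the adversaries known for volume \cite{bf} and diameter \cite{brieden}. The upper bound uses our sampler to show that good cutting planes exist.

\subsection{Necessity of Small Width}

A particular set may be easier than its width suggests. Instance-dependent bounds for a known domain are given by packing numbers, up to factors exponential in $n$ \cite{bcg}. For a domain given by an oracle, we use the quantity
\begin{equation}\label{eq:h}
h(K,r)=\inf_{K=K_1\cup\dots\cup K_N}\Big\{\log N+\max_i\frac{w(K_i)^2}{r^2}\Big\}.
\end{equation}
(A related combination of entropy and local width describes the Wills functional \cite{mourtada}.) Consider the family of 1-Lipschitz images of subsets of any compact $K$ with $\diam K\ge14\epsilon/\kappa$. We show that its randomized complexity is $\exp(\Theta(h(K,\epsilon/\kappa)))$ once $h$ exceeds a constant, up to a factor $\log^2(\kappa\diam K/\epsilon)$. For sets of diameter one, the family therefore has a randomized PTAS exactly when $w(K)=O(\sqrt{\log n})$.

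\subsection{Outline}

Section \ref{s:pre} fixes the model and lists the standard facts we use. Section \ref{s:rand} develops the randomized algorithms and their lower bounds. Section \ref{s:det} treats deterministic algorithms, and Sect.~\ref{s:each} treats individual sets.

\section{Preliminaries}\label{s:pre}

We write $\|\cdot\|$ for the Euclidean norm, $\B_1,\B_2$ for the unit $\ell_1$- and $\ell_2$-balls, $B(x,r)=x+r\B_2$, and $\psi_K(\theta)=\max_{x\in K}\langle\theta,x\rangle$. A set is $a$-separated if its distinct points are at distance at least $a$. Logarithms are natural, and implied constants are absolute.

An \emph{oracle step} evaluates $(f,g)$ at one point or returns a nearest point $\Pi_K(y)$ of $K$ to a given $y$. Ties are broken by a fixed measurable rule. Where stated, a step may instead return a maximizer of a linear function on $K$. We assume exact real arithmetic and Gaussian sampling.

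We assume (\ref{eq:p}) is feasible, with minimizer $x^*$. An \emph{$\epsilon$-solution} is a point $\hat x\in K$ with $g(\hat x)\le\epsilon$ and $f(\hat x)\le f(x^*)+\epsilon$. A randomized algorithm must return one with probability at least $2/3$.

In the proofs we rescale so that $\kappa=\epsilon=1$, and hence $w(K)\le\tau$. It then suffices to list points of $K$, one of which is within distance 1 of $x^*$. Indeed, among the listed points with $g\le1$, the one with least $f$ is then a 1-solution.

\begin{proposition}[Standard facts \cite{lt,blm,ball}]\label{p:facts}
The width is monotone, additive under Minkowski sums, and unchanged by translations and convex hulls. Also $w(\B_2)\le\sqrt n$, and the following hold.

(a) A segment of length $D$ has width $D/\sqrt{2\pi}$. Hence $\diam K\le\sqrt{2\pi}\,w(K)$.

(b) If $K_1,\dots,K_N$ lie in one ball of radius $R$, then $w(\bigcup_iK_i)\le\max_iw(K_i)+R\sqrt{2\log N}$.

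(c) (Sudakov--Fernique) If $\varphi$ is 1-Lipschitz, then $w(\varphi(K))\le w(K)$.

(d) (Sudakov) An $a$-separated set of $N$ points has width at least $c_0a\sqrt{\log N}$, where $c_0>0$ is absolute.

(e) (Poincar\'e) $\operatorname{Var}G(\xi)\le\E\|\nabla G(\xi)\|^2$ for Lipschitz $G$.

(f) If $v$ is uniform on the unit sphere of $\R^n$, $\|u\|=1$, and $t\ge0$, then $\PP(\langle u,v\rangle\ge t)\le e^{-nt^2/2}$.
\end{proposition}

We also use two standard lemmas.

\begin{lemma}\label{l:kl}
For probability laws $\PP,\QQ$ and an event $A$ with $\QQ(A)>0$,
\[
\log(1/\PP(A))\le(\KL(\QQ\|\PP)+\log2)/\QQ(A).
\]
\end{lemma}
\begin{proof}
The divergence is at least that between the two laws of $\mathbf 1(A)$, which is at least $\QQ(A)\log(1/\PP(A))-\log 2$.
\end{proof}

\begin{lemma}\label{l:hide}
Fix $K$. Suppose that, for $i=1,\dots,N$, the objective $f_i$ equals $f_0$ outside a set $U_i$ that contains all its 1-solutions. If no point lies in more than $m$ of the $U_i$, then a randomized algorithm needs at least $2N/(3m)-1$ evaluations on some $f_i$.
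\end{lemma}
\begin{proof}
Fix the random bits of an algorithm with $q$ evaluations, and run it on $f_0$. Its queries and output meet at most $(q+1)m$ sets $U_i$. For every other $i$, the run on $f_i$ is the same and fails. Averaging over $i$ and the random bits gives $(q+1)m/N\ge2/3$.
\end{proof}

\section{Randomized Solvability with Bounded Gaussian Width}\label{s:rand}

We construct a short random sequence that passes near any prescribed point of a convex set with probability $e^{-\tau^2/2-O(\tau)}$. We then extend it to nonconvex sets and show that both exponents are optimal.

\subsection{Characterizing Projections of Gaussian Noise}

The next estimate bounds the accumulated error of least squares as the noise decreases, until the error reaches 1.

\begin{lemma}\label{l:energy}
Let $C$ be compact and convex with $w(C)\le\tau$, and let $x\in C$. Put $L=\lceil\tau\rceil$, $s_j=j/L$, and $q_j=\|\Pi_C(x+\xi/s_j)-x\|^2$ for $j\ge1$. Then $\E q_j\le\tau/s_j$, and
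\begin{equation}\label{eq:energy}
\E\sum_{j\ge1}\frac{j+1/2}{L^2}\,q_j\mathbf 1(q_j>1)\le\frac{\tau^2}2+5\tau .
\end{equation}
\end{lemma}

\begin{proof}
Translate so that $x=0$, and fix $\xi$. For $j\ge0$ define
\[
G_j=\max_{z\in C}\big\{\langle\xi,z\rangle-s_j\|z\|^2/2\big\}.
\]
Then $\E G_0\le\tau$. For $j\ge1$ the maximizer is $m_j=\Pi_C(\xi/s_j)$, and $q_j=\|m_j\|^2$. Using $m_j$ as a candidate for $G_{j-1}$ gives
\begin{equation}\label{eq:drop}
G_{j-1}-G_j\ge q_j/(2L).
\end{equation}
For $j\ge2$, using $m_{j-1}$ as a candidate for $G_j$ gives $G_{j-1}-G_j\le q_{j-1}/(2L)$. Thus $q_j$ is nonincreasing. Since $0\in C$, the optimality condition for the projection gives $\langle\xi,m_j\rangle\ge s_jq_j$. Hence
\begin{equation}\label{eq:rest}
G_j\ge s_jq_j/2,\qquad G_0\ge s_jq_j .
\end{equation}
This proves the first claim. It also shows that the indices with $q_j>1$ are $1,\dots,\nu$ for some finite $\nu\ge0$.

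Split the sum in (\ref{eq:energy}) using $j+\frac12\le(L+1)+\max\{j-L-\frac12,0\}$. By (\ref{eq:drop}) we have $\sum_jq_j\le2LG_0$, so the first part is at most $4G_0$. The second part vanishes unless $p=\nu-L$ is positive. In that case $G_\nu\ge p/(2L)$ by (\ref{eq:rest}). Chebyshev's sum inequality for oppositely ordered sequences, followed by (\ref{eq:drop}), gives
\begin{align*}
\sum_{i=1}^p\frac{i-1/2}{L^2}\,q_{L+i}&\le\frac p{2L^2}\sum_{i=1}^pq_{L+i}\le\frac pL(G_L-G_\nu)\\
&\le\frac pL\Big(G_L-\frac p{2L}\Big)\le\frac{G_L^2}2 .
\end{align*}
Finally, $0\le G_L\le G_0$, and the gradient of $G_L$ in $\xi$ is $m_L$. Proposition \ref{p:facts}(e) gives $\E G_L^2\le\tau^2+\E q_L\le\tau^2+\tau$. Adding the two parts proves (\ref{eq:energy}).
\end{proof}

\subsection{Algorithm for Convex Sets}

Algorithm \ref{a:one} is a random walk whose drift is the projection of its own average velocity. It may use any fixed measurable map $\tilde\Pi:\R^n\to C$ with $\|\tilde\Pi(y)-\Pi_C(y)\|\le1/L$.

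\begin{algorithm}[t]
\caption{Sample points of a convex set $C$ with $w(C)\le\tau$}\label{a:one}
\begin{algorithmic}
\State $L:=\lceil\tau\rceil$, \ $J:=2L^3$, \ $t_j:=(j/L)^2$
\State $Y_0:=0$, \ $z_0:=$ any point of $C$
\For{$j=0,\dots,J-1$}
\State $\Delta_j:=t_{j+1}-t_j$; draw a standard Gaussian $\xi_j$
\State $Y_{j+1}:=Y_j+\Delta_jz_j+\sqrt{\Delta_j}\,\xi_j$
\State $z_{j+1}:=\tilde\Pi(Y_{j+1}/t_{j+1})$
\EndFor
\State \Return $z_0,\dots,z_J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:hit}
Let $C$ be compact and convex with $w(C)\le\tau r$, where $\tau\ge2$. Run Algorithm \ref{a:one} with parameter $\tau+1$, taking $r/(1+1/\tau)$ as the unit of length. For every $x\in C$, one of its $O(\tau^3)$ outputs lies in $B(x,r)$ with probability at least $e^{-\tau^2/2-O(\tau)}$.
\end{theorem}

\begin{proof}
In the new unit the width is at most $\tau+1$ and the target radius is $1+1/\tau$. It therefore suffices to prove the bound for the algorithm as printed, with $w(C)\le\tau$ and radius $1+1/L$.

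Let $\PP$ be the law of $(Y_1,\dots,Y_J)$. Let $T$ be the first $j$ with $\|z_j-x\|\le1+1/L$, or $\infty$ if there is none. Let $\QQ$ be the law obtained by replacing the drift $z_j$ with $x$ at all steps $j<T$. The chain rule for the divergence gives
\[
\KL(\QQ\|\PP)=\frac12\sum_{j<J}\Delta_j\,\E_\QQ\big[\|z_j-x\|^2\mathbf 1(j<T)\big].
\]
The term $j=0$ is at most $\pi$, by Proposition \ref{p:facts}(a).

Under $\QQ$, the process agrees up to time $T$ with $Y_j^*=t_jx+\sum_{i<j}\sqrt{\Delta_i}\xi_i$. For $j\ge1$, the vector $Y_j^*/t_j$ has the law of $x+\xi/s_j$. So $d_j=\|\Pi_C(Y^*_j/t_j)-x\|$ has the law of $\sqrt{q_j}$. On the event $j<T$ we have $d_j>1$, and therefore
\[
\|z_j-x\|\le d_j+1/L\le(1+1/L)d_j.
\]
Since $\Delta_j/2=(j+1/2)/L^2$, Lemma \ref{l:energy} gives
\[
\KL(\QQ\|\PP)\le\pi+(1+1/L)^2(\tau^2/2+5\tau)=\tau^2/2+O(\tau).
\]
Markov's inequality gives $\QQ(T>J)\le\E q_J\le1/(2L)$. Now apply Lemma \ref{l:kl} to the event $T\le J$.
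\end{proof}

\subsection{Algorithm for Nonconvex Sets}

For general $K$ we sample from $\conv K$ and then return to $K$. The first stage uses the Frank--Wolfe method \cite{fw}, in the greedy form of Jones \cite{jones}.

\begin{lemma}\label{l:fw}
Let $\diam K\le D$ and $C=\conv K$. A point of $C$ within $\eta$ of $\Pi_C(y)$ can be computed with $O(1+D^2/\eta^2)$ nearest-point queries to $K$, or with that many linear optimizations over $K$.
\end{lemma}

\begin{proof}
Take $u_0\in K$ and $\gamma_t=2/(t+2)$, and set $u_{t+1}=u_t+\gamma_t(v_t-u_t)$ with $v_t\in K$. Let $F(u)=\|u-y\|^2/2$ and $e_t=F(u_t)-\min_CF$. If $v_t$ maximizes $\langle y-u_t,\cdot\rangle$ on $K$, convexity gives
\[
e_{t+1}\le(1-\gamma_t)e_t+\gamma_t^2D^2/2.
\]
The choice $v_t=\Pi_K(u_t+(y-u_t)/\gamma_t)$ minimizes $F(u_{t+1})$ over $v_t\in K$, so it satisfies the same inequality. Induction gives $e_t\le2D^2/(t+2)$ for $t\ge1$, and $\|u_t-\Pi_C(y)\|^2\le2e_t$.
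\end{proof}

Projecting a sample onto $K$ can double its distance to the target. Moving away from the nearest point, and projecting again, reduces this loss to about $\sqrt2$.

\begin{lemma}\label{l:repel}
Let $x\in K$, $\|p_0-x\|\le r$, and $0<\gamma\le1$. Define $v_t=\Pi_K(p_t)$ and $p_{t+1}=p_t-\gamma(v_t-p_t)$. Then $\|v_t-x\|^2\le2(1+\gamma)r^2$ for some $t\le\gamma^{-2}$.
\end{lemma}

\begin{proof}
Suppose $\|p_t-x\|\le r$ and the conclusion fails at $t$. Then $\|v_t-p_t\|\le\|x-p_t\|\le r$, and expanding $\|v_t-x\|^2$ gives $\langle v_t-p_t,x-p_t\rangle<-\gamma r^2$. Hence
\[
\|x-p_{t+1}\|^2<\|x-p_t\|^2-2\gamma^2r^2+\gamma^2r^2 .
\]
The squared distance starts at or below $r^2$, so this occurs fewer than $\gamma^{-2}$ times in succession.
\end{proof}

\begin{theorem}\label{t:upper}
In every dimension, a randomized algorithm finds an $\epsilon$-solution of (\ref{eq:p}) in $e^{\tau^2+O(\tau)}$ oracle steps. If $K$ is convex, then $e^{\tau^2/2+O(\tau)}$ steps suffice, and linear optimization may replace the nearest-point oracle. Each step takes $O(n)$ further arithmetic operations, apart from reading $g$.
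\end{theorem}

\begin{proof}
Lemma \ref{l:fw} implements $\tilde\Pi$ for $C=\conv K$ in $O(\tau^4)$ steps. For convex $K$, use Theorem \ref{t:hit} with $r=1$ and $x=x^*$.

For general $K$, set $\gamma=1/\tau$ and $r^2=1/(2+2\gamma)$. Apply Theorem \ref{t:hit} to $C$ with $\tau/r$ in place of $\tau$. Some output lies in $B(x^*,r)$ with probability at least
\[
e^{-\tau^2/(2r^2)-O(\tau)}=e^{-\tau^2-O(\tau)}.
\]
Start the iteration of Lemma \ref{l:repel} from every output, and list all the points $v_t$. On the above event, one of them lies in $B(x^*,1)$.

In both cases a trial takes $\tau^{O(1)}$ steps. If $p$ is the stated bound on its success probability, then $\lceil2/p\rceil$ independent trials suffice.
\end{proof}

\begin{remark}
Any compact subset of the convex hull of $\mathrm{poly}(n)$ points of bounded norm has width $O(\sqrt{\log n})$. It thus has a PTAS, given its oracle, even if those points are unknown. If $K\subset\mathbb Z^n$ and $w\ge2$, then using target radius $1/(1+1/w)<1$ finds $x^*$ itself. This solves (\ref{eq:p}) exactly, for arbitrary $f$ and $g$, in $e^{w^2+O(w)}$ steps.
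\end{remark}

\begin{remark}
The running time for a given $K$ can be bounded in advance. For $z_0\in K$, the variable $\psi_{K-z_0}(\xi)$ has mean $w(K)$ and variance at most $2\pi w(K)^2$. So $O(\eta^{-2})$ linear optimizations estimate $w(K)$ within a factor $1\pm\eta$, with probability $0.99$.
\end{remark}

\subsection{Matching Lower Bounds}

\begin{theorem}\label{t:lower}
For every sufficiently large $\tau$, there is a convex set of width at most $\tau\epsilon/\kappa$ on which any randomized algorithm needs $e^{\tau^2/2-O(\tau)}$ evaluations of $f$ in the worst case. There is also a finite set with the same width bound on which it needs $e^{\tau^2-O(\tau)}$. Both sets have dimension $e^{O(\tau^2)}$.
\end{theorem}

\begin{proof}
Put $\rho=1+1/\tau$. For the first claim let $\lambda=1+2/\tau$, $n=\lfloor\frac12e^{\tau^2/(2\lambda^2)}\rfloor$, and $K=\lambda\B_1$. Proposition \ref{p:facts}(b), applied to the $2n$ vertices, gives $w(K)\le\tau$. Take $f_0=0$ and $f_i(x)=\min\{0,\|x-\lambda e_i\|-\rho\}$, where $e_i$ is a coordinate vector. All 1-solutions of $f_i$ lie in the open ball $U_i$ of radius $\rho$ about $\lambda e_i$.

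The mean squared distance from any point to $m$ of these vertices is at least $\lambda^2(1-1/m)$. A point in $m$ of the balls therefore has $m\le\lambda^2/(\lambda^2-\rho^2)\le\tau+2$. Lemma \ref{l:hide} gives the claim.

For the second claim let $n=\lfloor e^{\tau^2/\rho^2}\rfloor$ and $K=\{p_1,\dots,p_n\}$, where $p_i=\rho e_i/\sqrt2$. These points are at mutual distance $\rho$, and $w(K)\le\tau$. Take
\[
f_0(x)=-\min_j\|x-p_j\|,\quad f_i(x)=\min\{f_0(x),\|x-p_i\|-\rho\}.
\]
The only 1-solution of $f_i$ is $p_i$. By the triangle inequality, $f_i(x)\ne f_0(x)$ only if $p_i$ is the unique nearest point to $x$. So Lemma \ref{l:hide} applies with $m=1$.
\end{proof}

\begin{remark}
The first set needs $e^{\tau^2/2-O(\tau)}$ unit balls to cover it. The constant in the minoration as quoted in \cite[Prop.~1]{ma}, which would give $e^{\tau^2/4}$, must therefore be enlarged. The polynomial-time conclusions of \cite{ma} are unaffected.
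\end{remark}

\section{Deterministic Solvability for Convex Sets}\label{s:det}

In this section both nearest-point queries and linear optimization are allowed. Only oracle steps are counted, and computation between them is free.

\begin{theorem}\label{t:det}
Suppose $\tau\to\infty$ and $\tau/\sqrt n\to0$. The deterministic oracle complexity of finding an $\epsilon$-solution of (\ref{eq:p}), over compact convex $K\subset\R^n$ with $w(K)\le\tau\epsilon/\kappa$, is $e^{(1/2+o(1))\tau\sqrt n}$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $\delta^2=(\tau-1)/\sqrt n$, $R=1+2\delta$, and $f(x)=-\|x\|$. Suppose an algorithm takes at most $q$ steps, where $q+1<e^{n\delta^2/(2R^2)}$. Answer its queries as if $K=\delta\B_2$. Let $u_i$ be the unit directions of its nonzero queries and of its output $\hat x$, if that is nonzero. By Proposition \ref{p:facts}(f), some unit vector $v$ has $\langle u_i,v\rangle<\delta/R$ for all $i$.

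Let $K$ be the convex hull of $0$, $Rv$, and the returned points. Then $\psi_K(u_i)\le\delta$ for all $i$, so every answer is correct for $K$. Proposition \ref{p:facts}(a,b) gives
\[
w(K)\le\delta\sqrt{2\log(q+1)}+R/\sqrt{2\pi}\le\delta^2\sqrt n+1=\tau .
\]
If $\hat x\in K$, then $\|\hat x\|\le\delta$. But a 1-solution has norm at least $R-1=2\delta$. So the algorithm fails on $K$.

\emph{The algorithm.} Now let $\delta^2=\tau/\sqrt n$ and $\rho=1-4\sqrt\delta$, and write
\[
\Lambda=\tau\sqrt n=\delta^2n=\tau^2/\delta^2 .
\]
Factors polynomial in $n$ are $e^{o(\Lambda)}$. We maintain a finite set $P\subset K$ and a set $X$ of unexplained points. Initially $P=\{z_0\}$ and $X=B(z_0,4\tau)$, which contains $K+\delta^2\B_2$. Repeat the following three steps.

1) Put $C=\conv P+(\delta+\delta^2)\B_2$. Delete from $X$ all points within distance $\rho$ of $C$. Stop if $X$ has smaller volume than $\delta^2\B_2$.

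2) Choose a unit vector $\theta$ such that the halfspace $\{x:\langle\theta,x\rangle>\psi_C(\theta)\}$ contains at least a fraction $p=e^{-(1/2+o(1))\Lambda}$ of the volume of $X$.

3) Query a maximizer $z$ of $\langle\theta,\cdot\rangle$ on $K$. If $\langle\theta,z\rangle>\psi_P(\theta)+\delta$, add $z$ to $P$. Otherwise delete the halfspace from $X$.

\emph{Step 2 is possible.} For $x\in X$ let $C_x=\conv(C\cup\{x\})$. This set lies in the sum of $C$ and the segment from $0$ to $x-z_0$. Hence
\[
w(C_x)\le3\tau+(\delta+\delta^2)\sqrt n=(1+4\delta)\sqrt\Lambda .
\]
Run the sampler of Theorem \ref{t:hit} on both $C$ and $C_x$, with this width bound, radius $\rho$, exact projections, starting point $z_0$, and the same noise. The run on $C_x$ reaches $B(x,\rho)$ with probability at least $e^{-(1/2+o(1))\Lambda}$. The run on $C$ never does.

When the runs first differ, they share a query $y$ with $\Pi_C(y)\ne\Pi_{C_x}(y)$. This forces $\langle y-\Pi_C(y),x-\Pi_C(y)\rangle>0$. So $x$ lies in the halfspace of step 2 with normal $y-\Pi_C(y)$. The run on $C$ does not depend on $x$, and it produces $\mathrm{poly}(n)$ such halfspaces. Averaging over $x\in X$ and over the noise gives the required $\theta$.

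\emph{Correctness.} Suppose that at termination some $x\in K$ is farther than $1-\sqrt\delta$ from $\conv P$. Every point of $B(x,\delta^2)$ was always farther than $\rho$ from $C$, so step 1 never deleted it. Step 3 never deleted it either, because a deletion occurs only when $\psi_K(\theta)+\delta^2\le\psi_C(\theta)$. This contradicts the stopping rule.

A maximal $\sqrt\delta$-separated subset of $\conv P$ therefore has a point within distance 1 of $x^*$. By Proposition \ref{p:facts}(d), it has at most $e^{\tau^2/(c_0^2\delta)}=e^{o(\Lambda)}$ points. We evaluate $(f,g)$ at all of them.

\emph{Number of queries.} Comparing volumes shows that step 3 makes at most $1+p^{-1}n\log(4\tau/\delta^2)$ deletions. It remains to bound $\#P$.

Each added point is farther than $\delta$ from the convex hull of its predecessors. Apply Theorem \ref{t:hit} to $K$ with $r^2=(1-2\delta)\delta^2$, and average over $P$. Some ball $B(o,r)$ then contains at least a fraction $e^{-(1/2+o(1))\Lambda}$ of $P$.

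Consider the points of $P$ in this ball, in order of insertion. Let $u$ be the point nearest to $o$ in the hull of those seen so far, and let $z$ be the next one. Since $\|z-u\|>\delta$,
\begin{align*}
&\|(1-\delta)u+\delta z-o\|^2\\
&\ =(1-\delta)\|u-o\|^2+\delta\|z-o\|^2-\delta(1-\delta)\|z-u\|^2\\
&\ \le\|u-o\|^2-\delta^4 .
\end{align*}
The squared distance from $o$ to the hull starts below $\delta^2$. So the ball holds at most $1+\delta^{-2}\le1+\sqrt n$ points of $P$, and $\#P\le e^{(1/2+o(1))\Lambda}$.
\end{proof}

\section{Characterizing the Sets That Admit a PTAS}\label{s:each}

For compact $K\subset\R^n$, let $\mathcal F(K)$ consist of all sets $\varphi(K')$, where $K'\subseteq K$ is nonempty and compact and $\varphi:K'\to\R^n$ is 1-Lipschitz. These are the sets that are metrically no larger than $K$, and they need not be convex. By Proposition \ref{p:facts}(c), none has larger width, diameter, or value of (\ref{eq:h}) than $K$. An algorithm for $\mathcal F(K)$ may know $K$, but it sees the actual feasible set only through its nearest-point oracle.

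\begin{theorem}\label{t:each}
There are absolute constants $c,c'>0$ with the following property. Let $r=\epsilon/\kappa$, and let $K$ be compact with $\diam K\ge14r$ and $h=h(K,r)\ge c'$. The randomized oracle complexity of finding an $\epsilon$-solution over $\mathcal F(K)$ lies between
\[
e^{ch}\qquad\text{and}\qquad e^{c'h}\log^2(\diam K/r).
\]
\end{theorem}

We prove the two bounds in turn, with $r=1$.

\subsection{Algorithm for a Given Set}

Algorithm \ref{a:two} needs only numbers $H\ge h+1$ and $D\ge\max\{2,\diam K\}$. It does not need the decomposition in (\ref{eq:h}). Since these bounds hold throughout $\mathcal F(K)$, it suffices to analyze the algorithm on $K$.

\begin{algorithm}[t]
\caption{Refine a list of points of $K$}\label{a:two}
\begin{algorithmic}
\State $\rho:=D$, \ $Z:=\{\Pi_K(0)\}$
\While{$\rho>1$}
\State $\sigma:=\rho/(256\sqrt H)$
\State for each $p\in Z$, draw $m$ samples $\Pi_K(p+\sigma\xi)$
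\State $Z:=$ a maximal $\rho/4$-separated subset of the samples
\State $\rho:=\rho/2$
\EndWhile
\State \Return $Z$
\end{algorithmic}
\end{algorithm}

\begin{proof}
\emph{(Upper bound in Theorem \ref{t:each}.)} The set $K$ is a union of at most $e^H$ pieces of width at most $\sqrt H$. Proposition \ref{p:facts}(d), applied to each piece, shows that always $\#Z\le e^{O(H)}$. Proposition \ref{p:facts}(b) gives, for $a\ge1/2$,
\begin{equation}\label{eq:loc}
w(K\cap B(x^*,a))\le\sqrt H+a\sqrt{2H}\le4a\sqrt H .
\end{equation}

Fix a round, and write $\Pi_K(x^*+\sigma\xi)=x^*+z$. Since $x^*\in K$, we have $\|z\|^2\le2\sigma\langle\xi,z\rangle$. Suppose $a<\|z\|\le2a$, where $a=2^i\rho/4$ and $i\ge0$. Then the maximum of $\langle\xi,u-x^*\rangle$ over $u\in K\cap B(x^*,2a)$ exceeds $a^2/(2\sigma)$. This maximum is nonnegative, so (\ref{eq:loc}) and Markov's inequality bound the probability by $16\sigma\sqrt H/a$. Summing over $i$ gives $\PP(\|z\|>\rho/4)\le1/2$.

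Now suppose some $p\in Z$ is within $\rho$ of $x^*$. The divergence between the laws of $x^*+\sigma\xi$ and $p+\sigma\xi$ is at most $\rho^2/(2\sigma^2)=O(H)$. By Lemma \ref{l:kl}, each sample drawn from $p$ is within $\rho/4$ of $x^*$ with probability at least $e^{-O(H)}$. If one is, then the new $Z$ has a point within $\rho/2$ of $x^*$.

There are $\ell=\lceil\log_2D\rceil$ rounds. With $m=e^{O(H)}\log(3\ell)$, all of them succeed with probability at least $2/3$. The total number of steps is $e^{O(H)}\log^2D$.
\end{proof}

\subsection{Lower Bound for a Given Set}

We first show that a set of small radius and large width contains many separated subsets of comparable width. The choice of ball is in the spirit of arguments for majorizing measures \cite{lt}.

\begin{lemma}\label{l:pieces}
Let $S$ be a finite subset of a ball of radius $R$, let $M\ge2$ be an integer, and suppose $W=w(S)\ge16R\sqrt{\log M}$. Then there is a ball $B(o,a)$ with $0<a\le R$ that contains sets $S_1,\dots,S_M\subseteq S$ at mutual distance at least $a/16$, each of width at least $c_1W$. Here $c_1>0$ is absolute.
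\end{lemma}

\begin{proof}
Put $k=\log M$. Let $F(a)$ be the largest width of the intersection of $S$ with a ball of radius $a$. Choose $a\in\{R,R/4,R/16,\dots\}$ to maximize $F(a)-4a\sqrt k$. A maximizer exists because this quantity is at least $3W/4$ at $a=R$ and is negative for small $a$. Thus
\begin{equation}\label{eq:F}
F(a)\ge\tfrac34W+4a\sqrt k,\qquad F(a/4)\le F(a)-3a\sqrt k .
\end{equation}
Let $S'=S\cap B(o,a)$ have width $F(a)$. Call $y\in S'$ \emph{heavy} if $w(S'\cap B(y,a/16))\ge W/4$. Take a maximal $a/4$-separated set of heavy points. If it has at least $M$ members, then the corresponding sets $S'\cap B(y,a/16)$ prove the lemma.

Otherwise, $S'$ is the union of fewer than $M$ sets of width at most $F(a/4)$ and the set $V$ of points that are not heavy. By Proposition \ref{p:facts}(b), one of these has width at least $F(a)-a\sqrt{2k}$. By (\ref{eq:F}) it must be $V$, and $w(V)\ge3W/4$.

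Let $Q$ be a maximal $a/16$-separated subset of $V$. Applying Proposition \ref{p:facts}(b) again gives $3W/4\le W/4+a\sqrt{2\log\#Q}$. Hence
\[
\log\#Q\ge W^2/(8a^2)\ge32k .
\]
Split $Q$ into $M$ groups, each of size at least $\sqrt{\#Q}$. By Proposition \ref{p:facts}(d), each group has width at least $c_0W/64$.
\end{proof}

We rotate these pieces independently and use them to conceal one distant point.

\begin{proof}
\emph{(Lower bound in Theorem \ref{t:each}.)} Let $P$ be a maximal 4-separated subset of $K$. If $\log\#P\ge h/2$, apply Lemma \ref{l:hide} to the functions $\min\{0,\|x-p\|-2\}$ for $p\in P$, and we are done.

Otherwise, (\ref{eq:h}) shows that $w(K\cap B(p,4))^2>h/2$ for some $p\in P$. Choose a finite $S\subseteq K\cap B(p,4)$ with $w(S)\ge\sqrt h/2$. Apply Lemma \ref{l:pieces} with $R=4$ and $M=\lfloor e^{h/2^{14}}\rfloor$. Since $\diam K\ge14$, some $z_0\in K$ is at distance at least 7 from $p$, and hence at least 3 from $S$.

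\emph{The hard instance.} Draw independent uniformly random orthogonal matrices $U_1,\dots,U_M$, and an independent uniform unit vector $v$. Define
\[
\varphi(z)=U_i(z-o)/32\ \ (z\in S_i),\qquad\varphi(z_0)=2v .
\]
The set $\Gamma=\bigcup_i\varphi(S_i)$ lies in $(a/32)\B_2\subseteq\frac18\B_2$. Together with the separation of the pieces, this shows that $\varphi$ is 1-Lipschitz. So $\Gamma\cup\{2v\}\in\mathcal F(K)$. For $f(x)=-\|x\|$, its only 1-solution is $2v$. The oracle breaks ties by a fixed ordering of $S\cup\{z_0\}$.

\emph{A fixed query.} Put $\beta=c_1\sqrt h/(256\sqrt n)$. The variable $\psi_{S_i-o}(\xi)$ has mean at least $c_1\sqrt h/2$ and variance at most 16. For large $h$, it is at least $c_1\sqrt h/4$ with probability at least $3/4$. Also $\|\xi\|\le2\sqrt n$ with probability at least $3/4$. For a fixed unit vector $u$, the vector $U_i^{\top}u$ has the law of $\xi/\|\xi\|$. Therefore
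\begin{equation}\label{eq:mask}
\PP\big(\psi_{\varphi(S_i)}(u)\ge\beta\big)\ge1/2 .
\end{equation}

\emph{Adaptive queries.} Fix the random bits of an algorithm with at most $q\le\sqrt M$ steps, and run it on $\Gamma$ alone. Consider a sequence of indices $i_1,\dots,i_t$ with $0\le t<q$. Simulate the algorithm by answering its $s$-th query with the nearest point of $\varphi(S_{i_s})$. The next query $y$ depends only on $U_{i_1},\dots,U_{i_t}$, and at least $M-q$ of the matrices are independent of these. By (\ref{eq:mask}), the probability that $\psi_\Gamma(y)<\beta\|y\|$ is at most $2^{-(M-q)}$.

There are at most $qM^q$ index sequences, and every query of the true run arises from one of them. For large $M$, it follows that with probability at least $9/10$ all true queries satisfy $\psi_\Gamma(y)\ge\beta\|y\|$.

This run is independent of $v$. Adding $2v$ to $\Gamma$ can change the answer to $y$ only if $2\langle y,v\rangle>\psi_\Gamma(y)$, since $2v$ has larger norm than every point of $\Gamma$. On the event above, Proposition \ref{p:facts}(f) bounds the probability of any change by
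\[
qe^{-n\beta^2/8}=qe^{-\Omega(h)}.
\]
The output of the run on $\Gamma$ equals $2v$ with probability zero, because $\sqrt h/2\le w(S)\le4\sqrt n$ forces $n\ge2$. So the success probability is at most $1/10+qe^{-\Omega(h)}$. This is below $2/3$ when $q\le e^{ch}$, for small enough $c$ and large enough $c'$.
\end{proof}

\begin{corollary}
Let $K_n\subset\R^n$ be compact sets of diameter one, and let $\kappa=1$. The families $\mathcal F(K_n)$ admit a randomized algorithm with $\mathrm{poly}(n)$ oracle steps for each fixed $\epsilon$ if and only if $w(K_n)=O(\sqrt{\log n})$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{t:upper} and Proposition \ref{p:facts}(c). For necessity take $\epsilon=1/14$. Theorem \ref{t:each} gives $h=h(K_n,1/14)=O(\log n)$. Since $K_n$ lies in a unit ball, Proposition \ref{p:facts}(b) gives $w(K_n)\le\sqrt h/14+\sqrt{2h}$.
\end{proof}

\section{Conclusion}

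We turned Sudakov's minoration into an algorithm that needs only a nearest-point oracle. For Euclidean Lipschitz programs, its worst-case exponent is optimal, including the leading constant, for both convex and general compact sets. For convex sets and $1\ll\tau\ll\sqrt n$, removing randomness changes the exponent from $\tau^2/2$ to $(1+o(1))\tau\sqrt n/2$. Finally, for the contracted subsets of a set of diameter one, the width bound behind the L1 result of \cite{ma} is necessary as well as sufficient for a randomized PTAS. All our lower bounds concern oracles, and they do not rule out faster or deterministic methods for explicitly described problems.

\end{document}
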